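# A short proof of well-posedness for pathwise optimal control with rough-fractional dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cass, Crisan and Iannucci studied the optimal control of a differential equation driven by a geometric $p$-rough path, for non-integer $p>2$. The control enters the noise coefficient, and its fractional derivative of order $\alpha\in(\lfloor p\rfloor/p,1)$ is penalised. They showed that the value functional is locally bounded and continuous, obeys dynamic programming, and solves a rough fractional Hamilton–Jacobi–Bellman equation. We give a short, self-contained proof under the same regularity assumptions on the coefficients. The state equation is handled through a single remainder, and comparison through a quadratic penalty that contains no singular kernel. The argument also weakens two hypotheses. A penalisation of any order $q>p/\lfloor p\rfloor$ suffices, so a quadratic one always does. Uniqueness holds without any Lipschitz condition on the viscosity solutions.

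## 1 Introduction

A controller who knows the whole trajectory of an irregular signal, and can act on the coefficient in front of it, may profit from each of its oscillations. The resulting optimisation problem can then have infinite value. This happens for dynamics of the form
$$dX_s=b(X_s,\gamma_s)\,ds+\lambda(X_s,\gamma_s)\,d\boldsymbol\zeta_s,\tag{1.1}$$
where $\boldsymbol\zeta$ is a rough path over $\mathbb R^d$, the state $X$ takes values in $\mathbb R^e$, and the control $\gamma$ takes values in $\mathbb R^\ell$.

The degeneracy was pointed out by Diehl, Friz and Gassiat [DFG17]. For $p\in[2,3)$, Allan and Cohen [AC20] removed it by charging for the derivative of $\gamma$. Cass, Crisan and Iannucci [CCI24] treated arbitrary roughness and charged only for a fractional derivative. Their Hamilton–Jacobi–Bellman (HJB) theory joins the fractional viscosity solutions of Gomoyunov [Gom20, Gom24] to the rough viscosity solutions of Caruana, Friz and Oberhauser [CFO11].

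We recall their formulation. Let $AC^\alpha$ be the space of paths
$$\gamma=\gamma_0+I^\alpha u,\qquad I^\alpha u(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}u_s\,ds,\qquad u\in L^\infty([0,T],\mathbb R^\ell).$$
The *pseudo-control* $u$ is determined by $\gamma$ and is denoted $u^\gamma$. Given $(t,x,\gamma)$ in $\mathcal S:=[0,T]\times\mathbb R^e\times AC^\alpha$ and $u\in L^\infty([t,T],\mathbb R^\ell)$, put
$$\nu=\nu^{t,\gamma,u}:=\gamma_0+I^\alpha\big(u^\gamma\mathbf 1_{[0,t)}+u\mathbf 1_{[t,T]}\big).$$
Let $X$ solve (1.1) on $[t,T]$ with control $\nu$ and $X_t=x$. The cost, the penalisation and the value functional are
$$J^{\boldsymbol\zeta}(t,x,\gamma,u)=\int_t^Tf(X_s,\nu_s)\,ds+g(X_T),\qquad \widetilde J(t,u)=\int_t^T\widetilde f(u_s)\,ds,$$
$$v^{\boldsymbol\zeta}(t,x,\gamma)=\inf_{u\in L^\infty([t,T],\mathbb R^\ell)}\big\{J^{\boldsymbol\zeta}(t,x,\gamma,u)+\widetilde J(t,u)\big\}.\tag{1.2}$$

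The proof in [CCI24], which is the only one we know of, has two long parts. We replace both.

The first part concerns the state equation. It estimates a hierarchy of controlled-path remainders, runs a fixed point argument in weighted norms, and concatenates nonlinear local bounds. We follow Davie [Dav08] and keep only the error of the Euler expansion. The inequality for this error is linear, so it closes at once. It yields growth of order $p/\lfloor p\rfloor$ in the control, where [CCI24] has $\lfloor p\rfloor p$.

The second part is the comparison principle. It uses the singular, non-quadratic penalty of [Gom24], five auxiliary lemmas, and a Lipschitz condition on solutions called property (L). We instead double the variables in the Lipschitz path $W^\gamma=\int_0^\cdot u^\gamma$, with the integral term of Lukoyanov's quadratic penalty [Luk07]. The Hamiltonian is not Lipschitz in $W^\gamma$ for the uniform norm, so the theorems of [Luk07, Gom26] do not apply. However, we can let the two histories merge while the penalty on the states is held fixed. Continuity in the history is then enough.

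Section 2 fixes notation and records two facts about partitions. Section 3 solves the state equation. Section 4 proves non-degeneracy, and Section 5 gives dynamic programming and continuity. Section 6 treats the HJB equation and contains the definitions of solution, which are those of [CCI24].

To state the result, write $\|\gamma\|:=|\gamma_0|+\|\gamma\|_{p/\lfloor p\rfloor\text{-var};[0,T]}$ and equip $\mathcal S$ with the metric
$$\varrho\big((t,x,\gamma),(s,y,\nu)\big)=\max\{|t-s|,\,|x-y|,\,\|\gamma-\nu\|\}.$$

**Theorem 1.1 (Main results).** *Let $p\in[2,\infty)\setminus\mathbb N$, let $\boldsymbol\zeta$ be a weakly geometric $p$-rough path, and let*
$$\lfloor p\rfloor/p<\alpha<1,\qquad q>p/\lfloor p\rfloor.$$
*Suppose that $b$ and $f$ are bounded and Lipschitz, $g$ is Lipschitz, and $\lambda\in C_b^{\lfloor p\rfloor+1}$. Suppose that $\widetilde f$ is continuous and $\widetilde f(u)\ge f_0|u|^q-C_0$ with $f_0,C_0>0$. Then:*

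1. *For all $(t,x,\gamma)\in\mathcal S$ and $u\in L^\infty$, the state equation has a unique solution and the total cost is finite.*
2. *The functional $v^{\boldsymbol\zeta}$ is continuous on $(\mathcal S,\varrho)$ and bounded on bounded sets. It is Lipschitz in $(x,\gamma,\boldsymbol\zeta)$ on bounded sets, uniformly in $t$.*
3. *The functional $v^{\boldsymbol\zeta}$ satisfies the Dynamic Programming Principle (5.1).*
4. *For a smooth driver $\eta$, comparison holds between continuous sub- and supersolutions of each truncated HJB problem, and $v^\eta$ is the unique viscosity solution of the fractional HJB equation (6.2).*
5. *If $\boldsymbol\zeta$ is geometric, then $v^{\boldsymbol\zeta}$ is the unique rough viscosity solution of the rough fractional HJB equation.*

In [CCI24] the driver of the control problem is geometric (see Section 3.1 there), and $q>\lfloor p\rfloor p\vee\frac{\kappa}{\kappa-1}$ for an auxiliary exponent $\kappa$. That condition implies ours. Thus Theorem 1.1 contains Theorem 1.1 of [CCI24], together with the statements it summarises: Propositions 4.3, 5.3 and 5.5, Lemma 5.1, Theorems 6.7 and 6.8, and Corollary 6.7.1.

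## 2 Weakly geometric rough paths and partitions

The assumptions of Theorem 1.1 are in force from now on. We set
$$N=\lfloor p\rfloor,\qquad r=p/N,\qquad\theta=(N+1)/p,$$
so that $1<r<3/2$, $\alpha>1/r$ and $\theta>1$. Constants $C$ may change from line to line and depend only on $T$, the exponents and the coefficients. Constants $C_k$ may also depend on $k$.

For a path we write $\gamma_{st}=\gamma_t-\gamma_s$. For a two-parameter map $A$ we write
$$\delta A_{s\tau t}=A_{st}-A_{s\tau}-A_{\tau t},\qquad\|A\|_{m;[s,t]}^m=\sup\sum_i|A_{t_{i-1}t_i}|^m,$$
where the supremum runs over partitions of $[s,t]$. The interval is omitted when it is $[0,T]$.

A *weakly geometric $p$-rough path* is a family of continuous maps $\boldsymbol\zeta^\beta_{st}$, $0\le s\le t\le T$, indexed by the words $\beta$ in $\{1,\dots,d\}$ of length at most $N$. It satisfies $\boldsymbol\zeta^\emptyset=1$, $\|\boldsymbol\zeta\|_p:=\sum_{1\le|\beta|\le N}\|\boldsymbol\zeta^\beta\|_{p/|\beta|}<\infty$, and
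$$\boldsymbol\zeta^\beta_{st}=\sum_{\sigma\sigma'=\beta}\boldsymbol\zeta^\sigma_{s\tau}\boldsymbol\zeta^{\sigma'}_{\tau t},\qquad\boldsymbol\zeta^\sigma_{st}\boldsymbol\zeta^{\sigma'}_{st}=\sum_{\beta\in\operatorname{Sh}(\sigma,\sigma')}\boldsymbol\zeta^\beta_{st}\quad(|\sigma|+|\sigma'|\le N).$$
These are Chen's relation and the shuffle identity, with shuffles counted with multiplicity. The rough path is *geometric* if it is a $\|\cdot\|_p$-limit of canonical lifts of smooth paths. Below, $\beta$ always ranges over words with $1\le|\beta|\le N$.

A *gauge* is a function $\omega(s,t)\ge0$ such that $\omega(s,\tau)+\omega(\tau,t)\le\omega(s,t)$ and $\omega(s,t)\to0$ uniformly as $t-s\to0$.

If $A$ is continuous, vanishes on the diagonal and has finite $m$-variation, then $\|A\|^m_{m;[s,t]}$ is a gauge. Superadditivity is clear. If the second property failed, every neighbourhood of some point would carry a partition sum exceeding a fixed $c>0$. In a small neighbourhood, discarding the intervals that contain this point costs less than $c/2$. Repeating this in ever smaller neighbourhoods would produce infinite variation.

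In particular, for continuous $\gamma$ with $\|\gamma\|<\infty$,
$$\omega_{\boldsymbol\zeta,\gamma}(s,t):=(t-s)+\sum_\beta\|\boldsymbol\zeta^\beta\|^{p/|\beta|}_{p/|\beta|;[s,t]}+\|\gamma\|^r_{r;[s,t]}\tag{2.1}$$
is a gauge. Part (a) of the next lemma is Young's argument [You36].

**Lemma 2.1.** *Let $\omega$ be a gauge.*

*(a) If $|\delta A_{s\tau t}|\le K\omega(s,t)^\theta$ for all $s<\tau<t$ in $\{t_0<\dots<t_n\}$, then*
$$\Big|A_{t_0t_n}-\sum_iA_{t_{i-1}t_i}\Big|\le CK\omega(t_0,t_n)^\theta.$$

*(b) For $\varepsilon>0$, any subinterval of $[0,T]$ can be cut into at most $1+2\omega(0,T)/\varepsilon$ intervals $[s,t]$ with $\omega(s,t)\le\varepsilon$.*

*Proof.* (a) If $n\ge2$, some interior point satisfies $\omega(t_{i-1},t_{i+1})\le2\omega(t_0,t_n)/(n-1)$. Deleting it changes the sum by at most $K\omega(t_{i-1},t_{i+1})^\theta$. Iterate, and use $\sum_j j^{-\theta}<\infty$.

(b) Among the partitions with $\omega\le\varepsilon$ on each interval, take one with the least number $n$ of intervals. The union of two neighbouring intervals has $\omega>\varepsilon$. Hence $\lfloor n/2\rfloor\varepsilon\le\omega(0,T)$. ∎

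## 3 The controlled rough differential equation

### 3.1 Setup

In this section $\gamma$ is any continuous path with $\|\gamma\|<\infty$. We write $Y=(X,\gamma)$ and identify $\mathbb R^e$ with $\mathbb R^e\times\{0\}\subset\mathbb R^{e+\ell}$.

The columns $\lambda_i$ of $\lambda$ act on functions of $y\in\mathbb R^{e+\ell}$ by $V_i\phi=D_x\phi\,\lambda_i$. For $\beta=i_1\cdots i_j$ put $V_\beta=V_{i_1}\cdots V_{i_j}$ and $F_\beta=V_\beta\,\mathrm{id}$. Then
$$F_i=\lambda_i,\qquad F_{\sigma\beta}=V_\sigma F_\beta,\qquad F_\beta\in C_b^{N+2-|\beta|}\subset C_b^2.$$
Define
$$E(y,z)=\sum_\beta F_\beta(y)z^\beta,\qquad B_{st}=\int_s^tb(Y_\tau)\,d\tau,\qquad R_{st}=X_{st}-B_{st}-E(Y_s,\boldsymbol\zeta_{st}).\tag{3.1}$$

**Definition 3.1.** A continuous path $X$ *solves* (1.1) on $[t_0,t_1]$ if there is a gauge $\omega$ with $|R_{st}|\le\omega(s,t)^\theta$ for $t_0\le s\le t\le t_1$.

This is Davie's notion [Dav08]; see [FV10, Chapter 10] for general $p$. Lemma 3.4 shows that it agrees with the one in [CCI24]. For the lift of a smooth path $\eta$, summing (3.1) over fine partitions shows that a solution satisfies the ordinary equation $\dot X=b(Y)+\lambda(Y)\dot\eta$.

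Since the increments $X_{st}$ and $B_{st}$ are additive, Chen's relation gives
$$\delta R_{s\tau t}=\sum_\beta G^\beta_{s\tau}\boldsymbol\zeta^\beta_{\tau t},\qquad G^\beta_{st}:=F_\beta(Y_t)-\sum_{0\le|\sigma|\le N-|\beta|}F_{\sigma\beta}(Y_s)\boldsymbol\zeta^\sigma_{st}.\tag{3.2}$$
Write $Y_t=Z_{st}+Q_{st}$, where $Z_{st}=Y_s+E(Y_s,\boldsymbol\zeta_{st})$ and $Q_{st}=(R_{st}+B_{st},\gamma_{st})$. Then
$$G^\beta_{st}=F_\beta(Z_{st}+Q_{st})-F_\beta(Z_{st})+S_\beta(Y_s,\boldsymbol\zeta_{st}),\tag{3.3}$$
where
$$S_\beta(y,z):=F_\beta\big(y+E(y,z)\big)-\sum_{0\le|\sigma|\le N-|\beta|}F_{\sigma\beta}(y)z^\sigma.$$
The next lemma contains all the algebra we need. It rests on the classical multiplicativity of Chen–Fliess series [Fli81].

**Lemma 3.2.** *Let $z,z'$ satisfy the shuffle identity, with $z^\emptyset=z'^\emptyset=1$. Let $0<h\le1$, and suppose that $|z^\sigma|,|z'^\sigma|\le h^{|\sigma|}$ and $|z^\sigma-z'^\sigma|\le\mu h^{|\sigma|}$ for $|\sigma|\le N$. Then*
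$$|S_\beta(y,z)|\le Ch^{N+1-|\beta|},\qquad|S_\beta(y,z)-S_\beta(y',z')|\le C(|y-y'|+\mu)h^{N+1-|\beta|}.$$

*Proof.* The numbers $\hat z^\sigma=h^{-|\sigma|}z^\sigma$ also satisfy the shuffle identity. Consider the polynomials in $\tau$
$$\Lambda\phi=\sum_{0\le|\sigma|\le N}\tau^{|\sigma|}\hat z^\sigma\,V_\sigma\phi(y),\qquad y(\tau)=\Lambda\,\mathrm{id}.$$
Note that $y(h)=y+E(y,z)$. The Leibniz rule and the shuffle identity give $\Lambda(\phi\psi)\equiv\Lambda\phi\,\Lambda\psi$ modulo $\tau^{N+1}$. Hence $\Lambda\phi\equiv\phi(y(\tau))$ modulo $\tau^{N+1}$ for every polynomial $\phi$.

On either side, the coefficient of $\tau^j$ involves only the derivatives of $\phi$ at $y$ of order at most $j$. So, with $m=N-|\beta|$, the Taylor polynomial of order $m$ of $F_\beta(y(\tau))$ at $0$ is $\sum_{|\sigma|\le m}\tau^{|\sigma|}\hat z^\sigma F_{\sigma\beta}(y)$. Therefore
$$S_\beta(y,z)=\int_0^h\frac{(h-\tau)^m}{m!}\,\frac{d^{m+1}}{d\tau^{m+1}}F_\beta(y(\tau))\,d\tau.$$
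Since $F_\beta\in C_b^{m+2}$, the derivative in the integrand is bounded and Lipschitz in $(y,\hat z)$, uniformly for $\tau\in[0,1]$ and $|\hat z^\sigma|\le1$. Both estimates follow. ∎

### 3.2 Well-posedness and dependence on the control

**Proposition 3.3.** *For each $x\in\mathbb R^e$ and $[t_0,t_1]\subset[0,T]$, equation (1.1) has a unique solution on $[t_0,t_1]$ with $X_{t_0}=x$. There is $\varepsilon>0$, depending only on $p,b,\lambda$, such that the following hold.*

*(a) If $\omega_{\boldsymbol\zeta,\gamma}(s,t)\le\varepsilon$, then $|X_{st}|\le C\omega_{\boldsymbol\zeta,\gamma}(s,t)^{1/p}$.*

*(b) If $\|\boldsymbol\zeta\|_p\le k$, then $\|X-x\|_\infty\le C_k(1+\|\gamma\|^r)$.*

*(c) If $X'$ is the solution with data $(x',\gamma',\boldsymbol\zeta')$, and $\|\gamma\|,\|\gamma'\|,\|\boldsymbol\zeta\|_p,\|\boldsymbol\zeta'\|_p\le k$, then*
$$\|X-X'\|_\infty\le C_k\big(|x-x'|+\|\gamma-\gamma'\|+\|\boldsymbol\zeta-\boldsymbol\zeta'\|_p\big).$$

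The proof absorbs the remainder into its own bound, a device familiar from [Dav08, DGHT19].

*Proof.* In Steps 1 and 2, $\omega\ge\omega_{\boldsymbol\zeta,\gamma}$ is a gauge and $I=[s_0,s_1]$ is an interval with $\omega(s_0,s_1)\le\varepsilon\le1$. For $s<t$ in $I$ we write $h=\omega(s,t)^{1/p}$. Thus
$$|\boldsymbol\zeta^\beta_{st}|\le h^{|\beta|},\qquad|\gamma_{st}|\le h^N,\qquad t-s\le h^N.$$
We set $[A]=\sup|A_{st}|/h^{N+1}$, the supremum being over $s<t$ in $I$.

*Step 1: a priori bound.* Let $X$ be a solution with $R=O(\omega^\theta)$, so that $[R]<\infty$. Then $|Q_{st}|\le C(1+\varepsilon^{1/p}[R])h^N$. Since $F_\beta$ is Lipschitz and $|\beta|\ge1$, formula (3.3) and Lemma 3.2 give
$$|G^\beta_{st}|\le C(1+\varepsilon^{1/p}[R])h^{N+1-|\beta|}.$$
By (3.2), $|\delta R_{s\tau t}|\le C(1+\varepsilon^{1/p}[R])\omega(s,t)^\theta$. The sums of $R$ over partitions tend to zero with the mesh, so Lemma 2.1(a) yields
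$$[R]\le C(1+\varepsilon^{1/p}[R]).$$
Choose $\varepsilon$ with $C\varepsilon^{1/p}\le1/2$. Then, on $I$,
$$|R_{st}|\le Ch^{N+1},\qquad|Q_{st}|\le Ch^N,\qquad|G^\beta_{st}|\le Ch^{N+1-|\beta|},\qquad|X_{st}|\le Ch.\tag{3.4}$$

*Step 2: differences.* Let $X'$ be a second solution, with $\omega\ge\omega_{\boldsymbol\zeta',\gamma'}$ and $R'=O(\omega^\theta)$. Suppose that for some $\mu\ge0$ and all $s<t$,
$$|\boldsymbol\zeta^\beta_{st}-\boldsymbol\zeta'^\beta_{st}|\le\mu h^{|\beta|},\qquad|\gamma_{st}-\gamma'_{st}|\le\mu h^N,\qquad\|\gamma-\gamma'\|_\infty\le\mu.\tag{3.5}$$
Put $D=\mu+\sup_I|X-X'|$ and $K=D+\varepsilon^{1/p}[R-R']$. The definitions give
$$|E(Y_s,\boldsymbol\zeta_{st})-E(Y'_s,\boldsymbol\zeta'_{st})|\le CDh,\qquad|B_{st}-B'_{st}|\le CDh^N.$$
Hence $|Z_{st}-Z'_{st}|\le CD$ and $|Q_{st}-Q'_{st}|\le CKh^N$. Because $F_\beta\in C_b^2$,
$$|F_\beta(Z+Q)-F_\beta(Z)-F_\beta(Z'+Q')+F_\beta(Z')|\le C\big(|Q-Q'|+|Z-Z'|\,|Q'|\big).$$
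So (3.3), (3.4) and Lemma 3.2 give $|G^\beta_{st}-G'^\beta_{st}|\le CKh^{N+1-|\beta|}$. By (3.2), (3.4) and (3.5),
$$|\delta(R-R')_{s\tau t}|\le CK\omega(s,t)^\theta.$$
Lemma 2.1(a) now gives $[R-R']\le CK$. After decreasing $\varepsilon$, this becomes $[R-R']\le CD$.

Returning to (3.1), we find $|X_{st}-X'_{st}|\le C\varepsilon^{1/p}D$ on $I$. Decreasing $\varepsilon$ once more, we conclude that
$$\mu+\sup_I|X-X'|\le2\big(\mu+|X_{s_0}-X'_{s_0}|\big).\tag{3.6}$$

*Step 3: uniqueness and existence.* For two solutions with the same data, let $\omega$ be the sum of their gauges and $\omega_{\boldsymbol\zeta,\gamma}$. Applying (3.6) with $\mu=0$ on successive intervals proves uniqueness.

For existence, take $\omega=\omega_{\boldsymbol\zeta,\gamma}$. On each dyadic grid of $[t_0,t_1]$, start from $x$ and run the Euler scheme
$$X_{st}=b(Y_s)(t-s)+E(Y_s,\boldsymbol\zeta_{st})\qquad(s<t\text{ neighbouring grid points}).$$
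Define $R$ on the grid by (3.1), with $B$ replaced by its left Riemann sum. Then $[R]$ is finite and $R$ vanishes between neighbours. Step 1 therefore applies on the grid, and gives (3.4) with constants independent of the grid.

By Arzelà–Ascoli, a subsequence of the piecewise linear interpolants converges uniformly. The limit satisfies $|R_{st}|\le C\omega(s,t)^\theta$ for dyadic $s,t$ with $\omega(s,t)\le\varepsilon$. Approximating $[s,t]$ from inside removes the dyadic restriction. Since $R$ is bounded, $R=O(\omega^\theta)$ for all pairs, so the limit is a solution.

*Step 4: the estimates.* Part (a) is contained in (3.4). Summing it over the partition of Lemma 2.1(b) gives $\|X-x\|_\infty\le C(1+\omega_{\boldsymbol\zeta,\gamma}(0,T))$, which proves (b).

For (c), take $\mu=\|\gamma-\gamma'\|+\|\boldsymbol\zeta-\boldsymbol\zeta'\|_p$ and
$$\omega=\omega_{\boldsymbol\zeta,\gamma}+\omega_{\boldsymbol\zeta',\gamma'}+\omega_{(\boldsymbol\zeta-\boldsymbol\zeta')/\mu,\,(\gamma-\gamma')/\mu}.$$
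The last term is defined by (2.1), and is omitted if $\mu=0$. Then (3.5) holds and $\omega(0,T)\le C_k$. Iterate (3.6) over the partition of Lemma 2.1(b). ∎

By uniqueness, $X_s$ depends on $\gamma$ only through $\gamma|_{[t_0,s]}$, and restarting from $(s,X_s)$ reproduces $X$. The following lemma serves only to match the conventions of [CCI24].

**Lemma 3.4.** *Definition 3.1 is equivalent to the controlled-path definition of solution (see [Gub04] and [CCI24, Definition 2.8]), in which $\gamma$ has zero Gubinelli derivatives.*

*Proof.* That definition asks for a controlled path $\overline X$ with trace $X$ such that $\overline X_{\sigma i}=\lambda_i(\overline X,\gamma)_\sigma$ for $|\sigma|\le N-2$, and such that $X_{st}-B_{st}$ is the rough integral of the controlled integrand $\lambda(\overline X,\gamma)$. Composition is defined by
$$\phi(\overline X,\gamma)_\sigma=\sum D_x^j\phi(Y)[\overline X_{\sigma^1},\dots,\overline X_{\sigma^j}],$$
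summed over the unordered partitions of $\sigma$ into nonempty subwords. The chain rule gives the same formula for $V_\sigma\phi$, with $F$ in place of $\overline X$.

By induction on the length of words, the first requirement therefore says exactly that $\overline X_\beta=F_\beta(Y)$ for $|\beta|<N$. The integrand then has coefficients $F_\beta(Y)$ and remainders $G^\beta$. The integral equation says that the sums of $R$ over partitions tend to zero with the mesh.

For a controlled-path solution, $G^\beta$ has finite $p/(N+1-|\beta|)$-variation. By (3.2), $\delta R=O(\omega^\theta)$ for some gauge, and Lemma 2.1(a) gives $R=O(\omega^\theta)$.

Conversely, let $X$ satisfy Definition 3.1. Then the sums of $R$ tend to zero, and (3.4) shows that the integrand is controlled. The remainders of $\overline X$ are
$$R+B+\sum_{|\sigma|=N}F_\sigma\boldsymbol\zeta^\sigma=O(h^N),\qquad G^\beta+\sum_{|\sigma|=N-|\beta|}F_{\sigma\beta}\boldsymbol\zeta^\sigma=O(h^{N-|\beta|}).$$
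So $\overline X$ is controlled as well. ∎

## 4 Non-degeneracy of the control problem

For $\gamma\in AC^\alpha$, the semigroup identity $I^{1-\alpha}I^\alpha=I^1$ gives
$$W^\gamma_t:=I^{1-\alpha}(\gamma-\gamma_0)(t)=\int_0^tu^\gamma_s\,ds.\tag{4.1}$$
Thus $\gamma|_{[0,t]}$ and $(\gamma_0,W^\gamma|_{[0,t]})$ determine each other, and $\|W^\gamma-W^\nu\|_\infty\le C\|\gamma-\nu\|$. Define
$$AC^\alpha_k=\{\gamma:|\gamma_0|\le k,\ \|u^\gamma\|_\infty\le k\},\qquad a(\cdot\mid t,\gamma)=\gamma_0+I^\alpha(u^\gamma\mathbf 1_{[0,t)}).$$
Pseudo-controls are extended by zero outside their domain, so that $\nu^{t,\gamma,u}=a(\cdot\mid t,\gamma)+I^\alpha u$.

Part (a) below is a variation embedding in the spirit of [FV06], proved here through Marchaud's formula [SKM93]. Parts (b) and (c) appear in Appendix C of [CCI24]. The averaging formula used for (c) is taken from there, and we verify it directly.

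**Lemma 4.1.**

*(a) For $u\in L^\infty$, the path $I^\alpha u$ is continuous and $\|I^\alpha u\|\le C\|u\|_{L^r}$.*

*(b) Each $AC^\alpha_k$ is compact for $\|\cdot\|$.*

*(c) The linear map $\gamma\mapsto a(\cdot\mid t,\gamma)$ satisfies $\|a(\cdot\mid t,\gamma)\|\le2\|\gamma\|$.*

*Proof.* (a) Put $U^h_t=\int_{t-h}^tu$. Since $\tau^{\alpha-1}=(1-\alpha)\int_\tau^\infty h^{\alpha-2}\,dh$, Fubini's theorem gives
$$I^\alpha u=\frac{1-\alpha}{\Gamma(\alpha)}\int_0^\infty h^{\alpha-2}\,U^h\,dh.\tag{4.2}$$
The increment $U^h_{st}$ is the integral of $u$ over a subset of $(s,t]$ minus its integral over a subset of $(s-h,t-h]$. Each subset meets $[0,T]$ in measure at most $h\wedge T$. By Hölder's inequality,
$$|U^h_{st}|\le(h\wedge T)^{1-1/r}\big(\|u\|_{L^r(s,t)}+\|u\|_{L^r(s-h,t-h)}\big).$$
Summing over partitions gives
$$\|U^h\|\le2(h\wedge T)^{1-1/r}\|u\|_{L^r}.\tag{4.3}$$
This bound is integrable against $h^{\alpha-2}\,dh$ because $1/r<\alpha<1$. Minkowski's inequality gives the estimate, and dominated convergence gives continuity.

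(b) Let $\gamma^j\in AC^\alpha_k$. The paths $W^{\gamma^j}$ are $k$-Lipschitz. Along a subsequence, $\gamma^j_0\to\gamma_0$ and $W^{\gamma^j}\to W^\gamma$ uniformly, for some $\gamma\in AC^\alpha_k$. For fixed $h$, the paths $U^h$ built from $u^{\gamma^j}-u^\gamma$ tend uniformly to zero and have $1$-variation at most $4kT$. They tend to zero in $r$-variation, since $\|U\|_r^r\le(2\|U\|_\infty)^{r-1}\|U\|_1$. Now (4.2), (4.3) and dominated convergence give $\|\gamma^j-\gamma\|\to0$.

(c) Consider the probability measure
$$\pi(dy)=\frac{y^{-\alpha}\,dy}{\Gamma(\alpha)\Gamma(1-\alpha)(1+y)}\quad\text{on }(0,\infty).$$
For $c>0$, the substitution $w=\frac{(1+c)y}{c(1+y)}$ produces a beta integral and shows that
$$\int_0^c(c-y)^{\alpha-1}\,\pi(dy)=(1+c)^{\alpha-1}.$$
For $\tau<t<s$, take $c=(t-\tau)/(s-t)$. Multiply by $(s-t)^{\alpha-1}u^\gamma_\tau/\Gamma(\alpha)$ and integrate over $\tau\in(0,t)$. This gives
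$$a(s\mid t,\gamma)=\int_0^\infty\gamma_{\psi_y(s)}\,\pi(dy),\qquad\psi_y(s)=\begin{cases}s,&s\le t,\\(t-(s-t)y)_+,&s>t,\end{cases}$$
the case $s\le t$ being trivial. Each $\psi_y$ is monotone on $[0,t]$ and on $[t,T]$, so $\|\gamma\circ\psi_y\|\le2\|\gamma\|$. Apply Minkowski's inequality. ∎

It follows that
$$\|\nu^{t,\gamma,u}\|\le2\|\gamma\|+C\|u\|_{L^r}.\tag{4.4}$$
Together with Proposition 3.3, this proves part 1 of Theorem 1.1.

For $n\in\mathbb N$, let $v_n^{\boldsymbol\zeta}$ be the infimum in (1.2) restricted to $\|u\|_\infty\le n$, and put $v^{\boldsymbol\zeta}_\infty=v^{\boldsymbol\zeta}$. We omit $\boldsymbol\zeta$ when it is fixed. We call $(x,\gamma,\boldsymbol\zeta)$ *$k$-bounded* if $|x|,\|\gamma\|,\|\boldsymbol\zeta\|_p\le k$. By Lemma 4.1(a), estimates for bounded data cover the sets $[0,T]\times\overline{B(0,k)}\times AC^\alpha_k$ used in [CCI24].

**Proposition 4.2.** *For each $k$ there is $M_k$ with the following property. For all $k$-bounded data, all $t$ and all $n\in\mathbb N\cup\{\infty\}$, we have $|v_n(t,x,\gamma)|\le M_k$, and the infimum defining $v_n$ may be restricted to $\|u\|_{L^q}\le M_k$.*

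*Proof.* Proposition 3.3(b) and (4.4) give $|J|\le C_k(1+\int_t^T|u|^r)$. Since $q>r$,
$$J+\widetilde J\ge\frac{f_0}2\int_t^T|u_s|^q\,ds-C_k.$$
On the other hand, $u=0$ has total cost at most $C_k$. Both claims follow. ∎

## 5 Dynamic programming and continuity of the value functional

For $t\le s$, let $\gamma^{t,s,u}$ be the path that starts at $\gamma_0$ and has pseudo-control $u$ on $[t,s]$ and $u^\gamma$ elsewhere. It agrees with $\nu^{t,\gamma,u}$ on $[0,s]$.

**Lemma 5.1 (Dynamic Programming Principle).** *Let $n\in\mathbb N\cup\{\infty\}$. The value $v_n(t,x,\gamma)$ depends on $\gamma$ only through $\gamma|_{[0,t]}$. For $t\le s\le T$,*
$$v_n(t,x,\gamma)=\inf_{u\in L^\infty,\ \|u\|_\infty\le n}\Big\{\int_t^s\big(f(X_\tau,\nu_\tau)+\widetilde f(u_\tau)\big)\,d\tau+v_n(s,X_s,\nu)\Big\},\tag{5.1}$$
*where $\nu$ may be taken to be either $\nu^{t,\gamma,u}$ or $\gamma^{t,s,u}$.*

*Proof.* The first claim follows from (4.1), and it makes the two choices of $\nu$ equivalent. Let $\nu=\nu^{t,\gamma,u}$, $u^1=u|_{[t,s)}$ and $u^2=u|_{[s,T]}$. Then $\nu^{s,\nu,u^2}=\nu$. Restarting the state at time $s$ shows that the total cost of $u$ is the integral in (5.1) plus the total cost of $u^2$ from $(s,X_s,\nu)$. The integral, $X_s$ and $\nu|_{[0,s]}$ depend only on $u^1$. Take the infimum over $u^2$ and then over $u^1$. ∎

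The second choice of $\nu$ is useful because it stays close to $\gamma$ on the whole of $[0,T]$. Indeed, by Lemma 4.1(a),
$$\|\gamma^{t,s,u}-\gamma\|\le C\|u-u^\gamma\|_{L^r(t,s)}\le C(s-t)^{1/r-1/q}\big(\|u\|_{L^q}+\|u^\gamma\|_{L^q}\big).\tag{5.2}$$

**Proposition 5.2.** *Each $v_n$, $n\in\mathbb N\cup\{\infty\}$, is continuous on $\mathcal S$. For $k$-bounded data and all $t$,*
$$|v_n^{\boldsymbol\zeta}(t,x,\gamma)-v_n^{\boldsymbol\zeta'}(t,x',\gamma')|\le C_k\big(|x-x'|+\|\gamma-\gamma'\|+\|\boldsymbol\zeta-\boldsymbol\zeta'\|_p\big),\tag{5.3}$$
*and, for finite $n$,*
$$0\le v_n(t,x,\gamma)-v(t,x,\gamma)\le C_k\,n^{1-q/r}.\tag{5.4}$$

*Proof.* By Proposition 4.2 we need only consider pseudo-controls of $L^q$ norm at most $M_k$. The path $\nu^{t,\gamma,u}$ is linear in $(\gamma,u)$. So (4.4) and Proposition 3.3(c) give
$$|J^{\boldsymbol\zeta}(t,x,\gamma,u)-J^{\boldsymbol\zeta'}(t,x',\gamma',u')|\le C_k\big(|x-x'|+\|\gamma-\gamma'\|+\|\boldsymbol\zeta-\boldsymbol\zeta'\|_p+\|u-u'\|_{L^r}\big).$$
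Taking $u'=u$ proves (5.3). Taking the same data and $u'=u\mathbf 1_{\{|u|\le n\}}$ proves (5.4), because
$$\|u-u'\|_{L^r}^r\le n^{r-q}M_k^q,\qquad\widetilde J(t,u')-\widetilde J(t,u)\le\big(\widetilde f(0)+C_0\big)n^{-q}M_k^q.$$

In view of (5.3), it remains to prove continuity in time for fixed $(x,\gamma)$. Let $t<s$, and let $o(1)$ denote quantities that tend to zero with $s-t$, uniformly in $t$ and in $\|u\|_{L^q}\le M_k$. For $\nu=\gamma^{t,s,u}$, estimate (5.2) gives $\|\nu-\gamma\|=o(1)$. Hence $\omega_{\boldsymbol\zeta,\nu}(t,s)=o(1)$, and $X_s-x=o(1)$ by Proposition 3.3(a). By (5.3),
$$v_n(s,X_s,\nu)=v_n(s,x,\gamma)+o(1).$$
Choosing $u=0$ in (5.1) gives $v_n(t,x,\gamma)\le v_n(s,x,\gamma)+o(1)$. Conversely, the total cost of every $u$ under consideration is at least $-C(s-t)+v_n(s,X_s,\nu)$. This gives the reverse inequality. ∎

Parts 2 and 3 of Theorem 1.1 are now proved.

## 6 The rough fractional HJB equation

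### 6.1 Notions of solution

We use the definitions of [CCI24], written with the help of (4.1). A continuous functional $\varphi:\mathcal S\to\mathbb R$ is *ci-smooth of order $\alpha$* if there are continuous maps $\partial^\alpha_t\varphi$, $\nabla^\alpha_x\varphi$, $\nabla^\alpha_\gamma\varphi$ on $\{t<T\}$ with the following property. For each $z=(t,x,\gamma)$ with $t<T$, and each $\nu\in AC^\alpha$ equal to $\gamma$ on $[0,t]$,
$$\begin{aligned}\varphi(s,y,\nu)-\varphi(z)={}&\partial^\alpha_t\varphi(z)(s-t)+\langle\nabla^\alpha_x\varphi(z),y-x\rangle\\&+\langle\nabla^\alpha_\gamma\varphi(z),W^\nu_s-W^\gamma_t\rangle+o(s-t+|y-x|)\end{aligned}\tag{6.1}$$
as $s\downarrow t$ and $y\to x$. The remainder may depend on $z$ and $\nu$.

Fix a smooth path $\eta$ and put $b^\eta(t,x,c)=b(x,c)+\lambda(x,c)\dot\eta_t$. For $n\in\mathbb N\cup\{\infty\}$ define
$$h_n(\phi)=\sup_{|u|\le n}\{-\langle\phi,u\rangle-\widetilde f(u)\},$$
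$$\mathcal H_n[\varphi](t,x,\gamma)=-\partial^\alpha_t\varphi-\langle\nabla^\alpha_x\varphi,b^\eta(t,x,\gamma_t)\rangle+h_n(\nabla^\alpha_\gamma\varphi)-f(x,\gamma_t).$$
The truncated Hamiltonian of [CCI24] is $H_n=h_n-f$. For finite $n$, the function $h_n$ is $n$-Lipschitz. The fractional HJB equation is
$$\mathcal H_\infty[w]=0\quad\text{for }t<T,\qquad w(T,x,\gamma)=g(x).\tag{6.2}$$
Formally replacing $\dot\eta_t\,dt$ by $d\boldsymbol\zeta_t$ gives the rough fractional HJB equation.

For $n,k\in\mathbb N$ let
$$\mathcal K^n_k=\Big\{(t,x,\gamma)\in\mathcal S:\ |x|\le k+\|b\|_\infty t+\|\lambda\|_\infty\int_0^t|\dot\eta_s|\,ds,\ \ \gamma\in AC^\alpha_{n\vee k}\Big\}.$$
These sets are compact by Lemma 4.1(b). For fixed $n$, their union is $\mathcal S$.

**Definition 6.1.** Let $n\in\mathbb N$. A continuous $w:\mathcal S\to\mathbb R$ is a *subsolution of the $n$-truncated problem* if $w(T,x,\gamma)\le g(x)$ and the following holds. Whenever $\varphi$ is ci-smooth, $k\in\mathbb N$, and $w-\varphi$ has a local maximum on $\mathcal K^n_k$ at a point $z$ with $t<T$, we have $\mathcal H_n[\varphi](z)\le0$. *Supersolutions* are defined with local minima and reversed inequalities. A *solution* is both.

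A *viscosity solution* of (6.2) is a continuous functional that is a locally uniform limit, as $n\to\infty$, of solutions of the $n$-truncated problems.

**Definition 6.2.** A continuous $w:\mathcal S\to\mathbb R$ is a *rough viscosity solution* for the driver $\boldsymbol\zeta$ if the following holds. For every sequence of smooth paths $\eta_m$ whose lifts converge to $\boldsymbol\zeta$ in $\|\cdot\|_p$, there are viscosity solutions $w^m$ of (6.2) with $\eta=\eta_m$ that converge to $w$ uniformly on each set $[0,T]\times B(0,k)\times AC^\alpha_k$.

### 6.2 Smooth drivers

**Proposition 6.3.** *For $n\in\mathbb N$, the functional $v_n^\eta$ solves the $n$-truncated problem. The functional $v^\eta$ is a viscosity solution of (6.2).*

*Proof.* Let $\varphi$ be ci-smooth, let $z=(t,x,\gamma)\in\mathcal K^n_k$, and let $t<s<T$. For $\|u\|_\infty\le n$ put $\nu=\gamma^{t,s,u}$ and $z_\tau=(\tau,X_\tau,\nu)$ for $\tau\in[t,s]$. Since $\dot X_\tau=b^\eta(\tau,X_\tau,\nu_\tau)$, all these points lie in $\mathcal K^n_k$. By (5.2) they tend to $z$ as $s\downarrow t$, uniformly in $u$ and $\tau$.

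Continuity of $\varphi$ and (6.1) imply $\varphi(z_t)=\varphi(z)$. With $\nu$ fixed, the function
$$s'\longmapsto\varphi(z_{s'})-\int_t^{s'}\Big(\partial^\alpha_t\varphi(z_\tau)+\langle\nabla^\alpha_x\varphi(z_\tau),\dot X_\tau\rangle+\langle\nabla^\alpha_\gamma\varphi(z_\tau),u_\tau\rangle\Big)\,d\tau$$
is continuous on $[t,s]$. By (6.1), its right derivative vanishes everywhere on $[t,s)$. So it is constant.

Now freeze the continuous coefficients at $z$. The error is $o(s-t)$, uniformly in $u$. Minimising the frozen integrand gives
$$\inf_{\|u\|_\infty\le n}\Big\{\varphi(z_s)-\varphi(z)+\int_t^s\big(f(X_\tau,\nu_\tau)+\widetilde f(u_\tau)\big)\,d\tau\Big\}=-(s-t)\,\mathcal H_n[\varphi](z)+o(s-t).$$
By Lemma 5.1, the same infimum with $v_n$ in place of $\varphi$ equals zero.

If $v_n-\varphi$ has a local maximum at $z$, then $v_n(z_s)-v_n(z)\le\varphi(z_s)-\varphi(z)$ for all $u$ once $s-t$ is small. Hence $\mathcal H_n[\varphi](z)\le0$. At a local minimum the inequalities are reversed. The terminal condition is immediate, and the last assertion follows from Proposition 5.2. ∎

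The exponential weight and the separate penalty parameters in the next proof are standard tools of viscosity theory; see [BCD97].

**Theorem 6.4 (Comparison principle).** *Let $n\in\mathbb N$. If $\underline w$ is a subsolution and $\overline w$ is a supersolution of the $n$-truncated problem, then $\underline w\le\overline w$ on $\mathcal S$. Consequently, the same inequality holds for pointwise limits of such pairs as $n\to\infty$.*

*Proof.* Let $L>0$ be a Lipschitz constant in $x$ for $b^\eta$, $f$ and $g$. Fix $\epsilon>0$ and $\mathcal K=\mathcal K^n_k$. Since $\epsilon$ and $k$ are arbitrary, it suffices to derive a contradiction from
$$\mu:=\max_{\mathcal K}(\underline w-\overline w)-L^2\epsilon(1+T)>0.$$

*Step 1: the penalties.* For $z=(t,x,\gamma)$ and $z'=(s,y,\nu)$ set
$$\Delta_\tau=W^\gamma_{\tau\wedge t}-W^\nu_{\tau\wedge s},\qquad P=|\gamma_0-\nu_0|^2+\int_0^T|\Delta_\tau|^2\,d\tau,$$
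$$\chi=\epsilon^{-1}\exp\big((2L+1)(T-t)\big)\,|x-y|^2.$$
Both $P$ and $\chi$ are continuous, and
$$L|x-y|\le\chi+L^2\epsilon/4.\tag{6.3}$$

Replace $(t,\gamma)$ by $(t',\gamma')$, where $t'>t$ and $\gamma'=\gamma$ on $[0,t]$. Then $\Delta_\tau$ is unchanged for $\tau\le t$, changes by $O(t'-t)$ for $\tau\in[t,t']$, and changes by $W^{\gamma'}_{t'}-W^\gamma_t$ for $\tau\ge t'$. So $P$ changes by
$$\Big\langle2\int_t^T\Delta_\tau\,d\tau,\ W^{\gamma'}_{t'}-W^\gamma_t\Big\rangle+O\big((t'-t)^2\big).$$
Thus $P$ is ci-smooth in $z$ and, by symmetry, in $z'$. Its time and state derivatives vanish, and
$$\nabla^\alpha_\gamma P=2\int_t^T\Delta_\tau\,d\tau,\qquad\nabla^\alpha_\nu P=-2\int_s^T\Delta_\tau\,d\tau.$$

*Step 2: the maximisers.* For $\delta>0$ put
$$\Psi(z,z')=\chi+L^2\epsilon(1+T-t)+\frac P\delta+\frac{(t-s)^2}{\delta^4}.$$
Let $(z,z')$ maximise $\underline w(z)-\overline w(z')-\Psi(z,z')$ over $\mathcal K\times\mathcal K$. The maximum is at least $\mu$, as one sees on the diagonal. Hence $P=O(\delta)$ and $|t-s|=O(\delta^2)$.

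Along a sequence $\delta\to0$, the maximisers converge to points $(\bar t,\bar x,\bar\gamma)$ and $(\bar t,\bar y,\bar\nu)$ at which $P=0$. By (4.1), $\bar\gamma=\bar\nu$ on $[0,\bar t]$. In particular, $\gamma_t$ and $\nu_s$ have the same limit.

Let $\bar\chi$ be the limit of $\chi$. If $\bar t=T$, then (6.3) would give
$$\mu\le g(\bar x)-g(\bar y)-\bar\chi-L^2\epsilon<0.$$
So $t,s<T$ for all small $\delta$ in the sequence.

*Step 3: the viscosity inequalities.* Test $\underline w$ at $z$ with $\Psi(\cdot,z')$, test $\overline w$ at $z'$ with $-\Psi(z,\cdot)$, and subtract. The terms $2(t-s)/\delta^4$ cancel. Both test functionals have state gradient $\nabla_x\chi$. We obtain
$$\begin{aligned}(2L+1)\chi+L^2\epsilon\le{}&\big\langle\nabla_x\chi,\ b^\eta(t,x,\gamma_t)-b^\eta(s,y,\nu_s)\big\rangle+f(x,\gamma_t)-f(y,\nu_s)\\&+h_n\Big(\frac2\delta\int_s^T\Delta_\tau\,d\tau\Big)-h_n\Big(\frac2\delta\int_t^T\Delta_\tau\,d\tau\Big).\end{aligned}$$
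The second line is at most $2n\|\Delta\|_\infty|t-s|/\delta$. This is $O(\delta)$, because $\|\Delta\|_\infty\le2(n\vee k)T$.

Let $\delta\to0$, keeping $\epsilon$ fixed. Using $|\nabla_x\chi|\,|x-y|=2\chi$ and (6.3), we get
$$(2L+1)\bar\chi+L^2\epsilon\le2L\bar\chi+L|\bar x-\bar y|\le(2L+1)\bar\chi+L^2\epsilon/4.$$
This is the required contradiction. ∎

By Proposition 6.3 and Theorem 6.4, $v_n^\eta$ is the only solution of the $n$-truncated problem. So $v^\eta=\lim_nv_n^\eta$ is the only viscosity solution of (6.2). This proves part 4 of Theorem 1.1.

**Remark 6.5.** Although we did not use property (L), the functionals $v_n^\eta$ have it, so $v^\eta$ belongs to the uniqueness class of [CCI24]. Indeed, $\nu^{t,\gamma,u}-\nu^{t,\gamma',u}=a(\cdot\mid t,\gamma)-a(\cdot\mid t,\gamma')$ for every $u$. Gronwall's lemma for the ordinary state equation therefore gives
$$|v_n^\eta(t,x,\gamma)-v_n^\eta(t,x',\gamma')|\le C_\eta\Big(|x-x'|+\int_0^T|a(s\mid t,\gamma)-a(s\mid t,\gamma')|\,ds\Big).$$
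Property (L) is a weaker bound. It has the weight $(T-s)^{\alpha-1}\ge T^{\alpha-1}$ in the integral and a further nonnegative term on the right.

### 6.3 Rough drivers

*Proof of Theorem 1.1, part 5.* Let $\eta_m$ be smooth paths whose lifts converge to $\boldsymbol\zeta$. By Proposition 6.3, each $v^{\eta_m}$ is a viscosity solution. By (5.3), $v^{\eta_m}\to v^{\boldsymbol\zeta}$ uniformly on bounded subsets of $\mathcal S$. Thus $v^{\boldsymbol\zeta}$ is a rough viscosity solution.

Since $\boldsymbol\zeta$ is geometric, at least one such sequence exists. For any rough viscosity solution $w$, part 4 forces $w^m=v^{\eta_m}$. Hence $w=v^{\boldsymbol\zeta}$. ∎

## 7 Concluding remarks

The last section of [CCI24] asks whether a weaker penalisation still gives a well-posed problem. Theorem 1.1 shows that it does. Since $p/\lfloor p\rfloor<3/2$, the choice $\widetilde f(u)=c|u|^2$ is admissible for every $c>0$ and for all $p$ and $\alpha$ covered by the theorem. We do not claim that the threshold $p/\lfloor p\rfloor$ is optimal.

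The comparison argument uses a feature of this particular problem: the velocity of $W^\gamma$ is the pseudo-control itself. As a result, the large gradient $\delta^{-1}\nabla^\alpha_\gamma P$ never multiplies a coefficient that depends on the state or the history. The argument therefore does not replace that of [Gom24] for general fractional systems.
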